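\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ii}{\mathfrak{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hy}{\hat{y}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\adj}{adj}

\title{Approximate quadratic-bilinearization with ten auxiliary variables
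and time-delay reduced-order models of fixed order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear systems are often rewritten in quadratic-bilinear form before they
are reduced. An exact reformulation may need many auxiliary variables, and it
may not exist. We show that ten auxiliary variables suffice if an arbitrarily
small error is allowed. This holds in every dimension for every continuous
vector field that vanishes at the origin, with finitely many commensurate
delays, bounded additive inputs and zero initial conditions. The error is the
low-pass filtered defect in the differential equation, and it stays small as
long as the state stays in a prescribed bounded set. Consequently, on finite
time intervals, quadratic-bilinear reduced-order models are as accurate as
general control-affine ones, up to a number of extra states that depends only on
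the numbers of inputs and outputs. With one sufficiently short delay, order
eleven suffices to approximate any single-input/single-output system with
fading memory to any accuracy, uniformly in time and over all inputs bounded by
one. For a prescribed delay $\tau \le 1$ and order $r \ge 11$, the optimal
worst-case error over a Lipschitz class of such systems is of exact order
$\tau/r$. These are existence results: the models are stiff and oscillate
internally.
\end{abstract}

\noindent\textbf{Novelty statement.}
The number of variables in an approximate quadratic lifting is bounded
independently of the dimension, the nonlinearity and the accuracy. This yields
matching worst-case error bounds for quadratic-bilinear time-delay models of
Lipschitz systems with fading memory.


\section{Introduction}
\label{sec:intro}

Models of physical processes are usually nonlinear, and many carry further
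differential structure such as time delays. A large class of them has the form
\begin{equation} \label{eqn:nonlin}
  \dot{x}(t) = f\big(x^{[K]}(t)\big) + g\big(x^{[K]}(t)\big) u(t), \qquad
  y(t) = h\big(x^{[K]}(t)\big),
\end{equation}
with states $x(t) \in \R^{\ell}$, inputs $u(t) \in \R^{m}$, outputs
$y(t) \in \R^{p}$ and
\[
  x^{[K]}(t) = \big(x(t), x(t-\tau), \ldots, x(t-K\tau)\big).
\]
Two examples, both studied in~\cite{BGW}, are the Toda lattice in first-order
form ($K = 0$) and a discretized heated rod with delayed feedback ($K = 1$).
Model reduction looks for a system with $r \ll \ell$ states whose output $\hy$
is close to $y$ for all admissible inputs.

A common route is to add auxiliary variables until all nonlinearities are
quadratic, and then to reduce the lifted system~\cite{Gu, BB, KW}. Benner,
Gugercin and Werner~\cite{BGW} extended interpolatory reduction along this
route to structured systems, including the quadratic-bilinear time-delay
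systems
\begin{equation} \label{eqn:qb}
  \begin{aligned}
    E\dot{x}(t) &= Ax(t) + A_{\mathrm{d}}x(t-\tau)
      + H\big(x(t)\otimes x(t)\big)
      + \sum_{j=1}^{m} N_{j}x(t)u_{j}(t) + Bu(t),\\
    y(t) &= Cx(t).
  \end{aligned}
\end{equation}
Their reduced-order models again have the form~\eqref{eqn:qb}, with the same
delay.

Two questions come before the choice of a reduction method. How much is lost by
insisting on the form~\eqref{eqn:qb}? How accurate can such a model of a given
order be? The theory of exact liftings suggests a large loss. The number of
auxiliary variables depends on the nonlinearity, the smallest monomial lifting
is NP-hard to find~\cite{HFS}, and some polynomial control-affine systems have
no quadratization free of input derivatives~\cite[Ex.~3.10]{BIPK}.
See~\cite{OPK, CZ} for recent developments.

In this paper, we show that almost nothing is lost in terms of order. We
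consider inputs bounded by one and zero initial conditions, assume that the
origin is an equilibrium with zero output, and prove the following.
\begin{enumerate}
  \item If $f$ is continuous and $g$ is constant, a system~\eqref{eqn:qb} of
    order $\ell + 10$ satisfies the state equation in~\eqref{eqn:nonlin} up to
    an arbitrarily small filtered defect, as long as the state remains in a
    prescribed bounded set (Theorem~\ref{thm:ten}).
  \item On a finite time interval, every model~\eqref{eqn:nonlin} of order $r$
    with locally Lipschitz data and uniformly bounded solutions is a uniform
    limit of models~\eqref{eqn:qb} of order $r + m + p + 10$
    (Corollary~\ref{cor:lift}).
  \item Every system with fading memory is approximated to any accuracy, for
    all times, by a model~\eqref{eqn:qb} of order $m + p + 9$ with a
    sufficiently short delay (Theorem~\ref{thm:fixed}).
  \item If $m = p = 1$ and the delay $\tau \le 1$ is prescribed, the optimal
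    worst-case error at order $r \ge 11$ over a Lipschitz class of systems with
    fading memory is $\tau/r$, up to absolute constants
    (Theorem~\ref{thm:rate}).
\end{enumerate}
The results describe what the model class can express. They do not provide a
practical algorithm. Our models have an unstable origin, contain fast
oscillations, and have coefficients whose size we do not estimate.
Proposition~\ref{prp:necessary} shows that the third result is impossible for
models that settle at nondegenerate equilibria.

The closest earlier result is the universal differential equation of Bournez
and Pouly~\cite{BP}. This is a fixed polynomial system, of dimension estimated
there to exceed three hundred, whose solutions approximate any continuous
function of time. It generates one signal, whereas we need one system that
reproduces a vector field for all inputs. The approximation theorem of Boyd and
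Chua~\cite{BC}, recently revisited in~\cite{BCSF}, covers all inputs in a
bounded class, but its order and polynomial degree grow with the accuracy.
Universality results with a few fixed vector fields~\cite{CLT, AS} use freely
chosen time-dependent controls, and those for neural delay
equations~\cite{KK} use general or universally approximating vector fields. To
our knowledge, no bound on the size of an approximate lifting that is
independent of $\ell$, $f$ and the accuracy was known.

Several ingredients have precedents. Storing many numbers in one parameter
through a dense winding of a torus is the idea behind superexpressive
networks~\cite{Yar}. Sharing one nonlinear node by periodic masking comes from
delay-based reservoir computing~\cite{App, Ste}, where the masks are supplied
externally. Creating vector fields by fast oscillation is
classical~\cite{KJ}, and our lower bound uses the Borsuk--Ulam argument for
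nonlinear widths~\cite{DHM}.

The paper proceeds as follows. Section~\ref{sec:basics} fixes the setting.
Section~\ref{sec:lift} constructs the lifting and applies it to the Toda
lattice. Section~\ref{sec:delay} treats optimal time-delay models, and
Section~\ref{sec:conclusions} contains conclusions.


\section{Mathematical preliminaries}
\label{sec:basics}

This section introduces the signals and the two error measures used below.

\subsection{Signals and defects}

We write $|\cdot|$ for the maximum norm. The set $\cU$ of admissible inputs
consists of the measurable $u\colon \R \to \R^{m}$ with $|u| \le 1$ that vanish
for $t < 0$. All states vanish for $t \le 0$, and solutions are absolutely
continuous. The \emph{order} of~\eqref{eqn:qb} is the length of its state
vector. All its matrices are real and $E$ is invertible. Every model we
construct has $E = I$ and $N_{j} = 0$.

We measure a defect $D \in L^{1}(0,T)$ after a low-pass filter:
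\[
  \bar{D}(t) = \int_{0}^{t} e^{-(t-s)} D(s) \dd s, \qquad
  \|D\|_{T} = \max_{0 \le t \le T} |\bar{D}(t)|.
\]
For absolutely continuous $\xi$ with $\xi(0) = 0$, we have
\begin{equation} \label{eqn:norm1}
  \|D\|_{T} \le \sup_{[0,T]} |D|, \qquad
  \|D\|_{T} \le \int_{0}^{T} |D| \dd t, \qquad
  \|\dot{\xi}\|_{T} \le 2 \sup_{[0,T]} |\xi|.
\end{equation}
Since $D = \bar{D} + \mathrm{d}\bar{D}/\mathrm{d}t$, integration by parts
gives, for $\beta > 0$ and $t \le T$,
\begin{equation} \label{eqn:norm2}
  \Big| \int_{0}^{t} e^{-\beta(t-s)} D(s) \dd s \Big|
    \le \max\{2, \beta^{-1}\} \|D\|_{T}, \qquad
  \Big| \int_{0}^{t} D(s) \dd s \Big| \le (1+t) \|D\|_{T}.
\end{equation}

\subsection{Systems with fading memory}

Let $\cB$ be the closed unit ball of $L^{\infty}(0,\infty;\R^{m})$ with the
weak-$*$ topology. It is compact and metrizable, and it contains the past
$u(t-\cdot)$ of every $u \in \cU$. The following is the notion of~\cite{BC} in
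a form suited to measurable inputs.

\begin{definition}
  A system has \emph{fading memory} if $y(t) = \Phi(u(t-\cdot))$ for a
  continuous map $\Phi\colon \cB \to \R^{p}$ with $\Phi(0) = 0$. The error of a
  model with output $\hy$ is
  \[
    \err = \sup_{u \in \cU} \sup_{t \ge 0} |y(t) - \hy(t)|,
  \]
  with $\err = \infty$ if some solution of the model is not global.
\end{definition}

For example, let~\eqref{eqn:nonlin} have locally Lipschitz data, $f(0) = 0$,
$h(0) = 0$ and uniformly bounded solutions. Suppose that deleting the input
before time $t - T$ changes $y(t)$ by an amount that tends to zero as
$T \to \infty$, uniformly in $t$ and $u$. Then the system has fading memory.
Indeed, $u \mapsto y(T)$ is weak-$*$ continuous by the Arzel\`a--Ascoli theorem
and uniqueness of solutions, and $\Phi$ is a uniform limit of such maps.


\section{Approximate quadratic-bilinearization}
\label{sec:lift}

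In this section, we construct the lifting. All states are modulated slightly
and quickly, each with a different amplitude. Their sum passes through a single
scalar nonlinearity, in whose output every monomial of the states has its own
waveform. This output is multiplied by a periodic mask and added to every state
equation. On average, the mask selects the monomials that each equation needs.

\subsection{Frequency-modulated masks}

Write $\langle c, G \rangle = \frac{1}{2\pi}\int_{0}^{2\pi} c\,G \dd\theta$.
Let $\cA$ be the set of $2\pi$-periodic functions that are real on $\R$ and
holomorphic with modulus at most one in the strip $|\im\theta| < 1$. By
Cauchy's estimates, each derivative is bounded on $\R$ uniformly over $\cA$.
A \emph{mask} is a function
\begin{equation} \label{eqn:mask}
  c(\theta) = \re\Big( \Gamma \exp\Big( \ii \re\big(
    w_{1}(e^{\ii\theta}-1) + w_{2}(e^{\ii M\theta}-1) \big) \Big) \Big),
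\end{equation}
with $\Gamma, w_{1} \in \C$, $w_{2} > 0$ and $M \in \N$.

\begin{lemma} \label{lem:mask}
  For every continuous $2\pi$-periodic $c_{0}\colon \R \to \R$ and every
  $\varepsilon > 0$, there is a mask $c$ such that
  $|\langle c - c_{0}, G \rangle| \le \varepsilon$ for all $G \in \cA$.
\end{lemma}

\begin{proof}
  Fix $\alpha > \max|c_{0}|$. Let $M \ge 2$ be a power of two and
  $\theta_{j} = \pi j/M$. For $\psi \in \R^{M}$, indexed from $0$, put
  $\psi_{j+M} = -\psi_{j}$ and
  \[
    I_{\psi}(G) = \frac{\alpha}{2M} \sum_{j=0}^{2M-1}
      (\cos\psi_{j} + \sin\psi_{j})\, G(\theta_{j}).
  \]
  Every point of the unit disc is the mean of two points of the unit circle.
  Hence, for even $j < M$, we can choose $\psi_{j}, \psi_{j+1}$ with
  \[
    \frac{e^{\ii\psi_{j}} + e^{\ii\psi_{j+1}}}{2}
      = \frac{(1+\ii)\,c_{0}(\theta_{j}) + (1-\ii)\,c_{0}(\theta_{j}+\pi)}
        {2\alpha}.
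  \]
  For every even $j < 2M$, the weights $\cos\psi + \sin\psi$ at the indices $j$
  and $j+1$ then add up to $2c_{0}(\theta_{j})/\alpha$. Therefore,
  \[
    I_{\psi}(G) = \frac{1}{M} \sum_{j \text{ even}}
      c_{0}(\theta_{j}) G(\theta_{j}) + O(\alpha/M).
  \]
  This is a Riemann sum. We fix $M$ so large that
  $|I_{\psi}(G) - \langle c_{0}, G\rangle| \le \varepsilon/3$ on $\cA$.

  Next, consider the homomorphism
  $w_{1} \mapsto (\re(w_{1}e^{\ii\theta_{j}}))_{0 \le j < M}$ from $\C$ to
  $(\R/2\pi\Z)^{M}$. A character $(n_{j}) \in \Z^{M}$ that is trivial on its
  image satisfies $\sum_{j} n_{j}e^{\ii\theta_{j}} = 0$. Since $e^{\ii\pi/M}$
  has degree $M$ over $\Q$, all $n_{j}$ vanish. By Kronecker's theorem, the
  image is dense. At the cost of another $\varepsilon/3$, we may thus assume
  $\psi_{j} = \re(w_{1}e^{\ii\theta_{j}})$ for $j < M$. The same formula then
  holds for $M \le j < 2M$.

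  Finally, the critical points of $\cos M\theta$ are the $\theta_{j}$, with
  values $(-1)^{j}$ and second derivatives $-(-1)^{j}M^{2}$. The stationary
  phase formula~\cite[Thm.~7.7.5]{Hor} gives, as $w_{2} \to \infty$ and
  uniformly on $\cA$,
  \[
    \sqrt{\frac{\pi w_{2}}{2}}\,
    \big\langle e^{\ii(\re(w_{1}e^{\ii\theta}) + w_{2}\cos M\theta)},
      G \big\rangle
    = \frac{1}{2M} \sum_{j=0}^{2M-1} e^{\ii(-1)^{j}(w_{2}-\pi/4)}
      e^{\ii\psi_{j}} G(\theta_{j}) + O(w_{2}^{-1}).
  \]
  Take $w_{2} \in \pi/4 + 2\pi\N$, multiply by $\alpha(1-\ii)$ and take real
  parts. We obtain $\langle c, G\rangle = I_{\psi}(G) + O(w_{2}^{-1})$ for the
  mask with
  $\Gamma = \alpha(1-\ii)\sqrt{\pi w_{2}/2}\; e^{\ii(\re w_{1} + w_{2})}$.
  It remains to take $w_{2}$ large.
\end{proof}

\subsection{Vector fields as averages of one scalar nonlinearity}
\label{subsec:average}

Fix $d \ge 1$, $K \ge 0$ and $R > 0$, and put $S = 4dR$. Let $\iota = 0$ if
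$K = 0$, and $\iota = 1$ otherwise. For a sequence
$s = (s_{0}, s_{1}, \ldots)$, write $s^{+} = (s_{1}, s_{2}, \ldots)$ and define
the polynomials
\[
  \Psi_{1}(s) = s_{0}, \qquad
  \Psi_{\nu}(s) = \iota\,\Psi_{\nu-1}(s^{+})
    + \sum_{k=1}^{\nu-1} \Psi_{k}(s)\Psi_{\nu-k}(s) \quad (\nu \ge 2).
\]
Their coefficients are nonnegative integers. For $n \le K$, the variable
$s_{n}$ occurs in $\Psi_{n+1}$. By the product term, every nonconstant monomial
in $s_{0}, \ldots, s_{K}$ therefore occurs in some $\Psi_{\nu}$. The series
$\Psi = \sum_{\nu \ge 1} \rho^{\nu}\Psi_{\nu}$ satisfies
\begin{equation} \label{eqn:Psi}
  \Psi(s) = \rho s_{0} + \rho\iota\,\Psi(s^{+}) + \Psi(s)^{2}.
\end{equation}
For complex sequences with all $|s_{n}| \le 2S$, it is majorized by the Taylor
series of the solution $\xi(\rho)$ of $\xi = \rho(2S + \iota\xi) + \xi^{2}$
with $\xi(0) = 0$. This solution is analytic near $\rho = 0$. We fix
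$\rho_{0} > 0$ with $\rho_{0}(S+1) \le 1/8$ such that the majorant converges at
$\rho_{0}$ to at most $1/4$. For $0 < \rho \le \rho_{0}$, we then have
$|\Psi| \le 1/4$, and the terms with $\nu > \nu_{0}$ sum to
$O(\rho^{\nu_{0}+1})$ for each fixed $\nu_{0}$. By Cauchy's estimate, $\Psi$ is
Lipschitz in the supremum norm on the sequences with all $|s_{n}| \le S$.

For $0 < \lambda \le 1/8$, let $\lambda_{j} = \lambda 2^{j/d}$,
$j = 1, \ldots, d$. For a real array
$\bfeta = (\eta_{k,n})_{1 \le k \le d,\, n \ge 0}$ with entries bounded by
$2R$, put
\begin{equation} \label{eqn:G}
  s_{n}(\theta, \bfeta) = \sum_{k=1}^{d} e^{\lambda_{k}\sin(\theta-n)}
    \eta_{k,n}, \qquad
  G_{j}(\theta, \bfeta) = e^{-\lambda_{j}\sin\theta}\,
    \Psi\big(s(\theta, \bfeta)\big).
\end{equation}
The exponentials have modulus at most $2$ for $|\im\theta| < 1$. Hence
$|s_{n}| \le S$ in this strip and $G_{j}(\cdot, \bfeta) \in \cA$.

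\begin{definition}
  A continuous map $F\colon \R^{d(K+1)} \to \R^{d}$ of the variables
  $\eta_{k,n}$, $0 \le n \le K$, is \emph{off-diagonal} if $F(0) = 0$ and each
  $F_{j}$ is independent of $\eta_{j,0}$.
\end{definition}

\begin{lemma} \label{lem:average}
  Let $F$ be off-diagonal, $0 < \lambda \le 1/8$ and $\varepsilon > 0$. There
  are $\rho \in (0, \rho_{0}]$ and a mask $c$ such that
  \[
    \big| \langle c, G_{j}(\cdot, \bfeta) \rangle - F_{j}(\bfeta) \big|
      \le \varepsilon
  \]
  for all $j$ and all $\bfeta$ with entries bounded by $2R$.
\end{lemma}

\begin{proof}
  By the Weierstrass theorem, we may assume that
  $F_{j} = \sum_{\gamma} F_{j,\gamma}\bfeta^{\gamma}$ is a polynomial whose
  multi-indices satisfy $\gamma \ne 0$ and $\gamma_{j,0} = 0$. Choose
  $\nu_{0}$ so large that, for each such $\gamma$, the monomial
  $\prod_{k,n} s_{n}^{\gamma_{k,n}}$ occurs in one of
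  $\Psi_{1}, \ldots, \Psi_{\nu_{0}}$. Expanding~\eqref{eqn:G} gives
  \[
    G_{j}(\theta, \bfeta) = \sum_{\gamma \in \mathcal{G}}
      \pi_{\gamma}(\rho)\, \bfeta^{\gamma}\, E_{\zeta(\gamma,j)}(\theta)
      + O(\rho^{\nu_{0}+1}),
  \]
  uniformly in $\theta$ and $\bfeta$, where
  \[
    E_{\zeta}(\theta) = \exp\big(\im(\zeta e^{\ii\theta})\big), \qquad
    \zeta(\gamma, j) = \sum_{k,n} \gamma_{k,n}\lambda_{k}e^{-\ii n}
      - \lambda_{j}.
  \]
  The set $\mathcal{G}$ is finite, does not depend on $\rho$ and contains all
  multi-indices of $F$. Each $\pi_{\gamma}$ is a nonzero polynomial of degree
  at most $\nu_{0}$ with nonnegative integer coefficients. Thus,
  $\pi_{\gamma}(\rho) \ge \rho^{\nu_{0}}$.

  The numbers $2^{k/d}$, $1 \le k \le d$, are algebraic and linearly
  independent over $\Q$, and $e^{-\ii}$ is transcendental by Lindemann's
  theorem. So the numbers $\lambda_{k}e^{-\ii n}$ are linearly independent over
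  $\Q$. Consequently, $\zeta(\gamma, j)$ determines the array obtained from
  $\gamma$ by subtracting one at position $(j,0)$. If $\gamma_{j,0} = 0$, this
  array has a negative entry at $(j,0)$. In that case,
  \begin{equation} \label{eqn:unique}
    \zeta(\gamma', j') = \zeta(\gamma, j) \quad\text{implies}\quad
    (\gamma', j') = (\gamma, j),
  \end{equation}
  with no restriction on $(\gamma', j')$.

  Functions $E_{\zeta}$ with distinct $\zeta \in \C$ are linearly independent.
  Indeed, in the variable $\xi = e^{\ii\theta}$ they read
  $\exp((\zeta\xi - \bar{\zeta}/\xi)/(2\ii))$, so a linear relation extends to
  $\C \setminus \{0\}$. Along a generic ray $\xi \to \infty$, their exponential
  growth rates are distinct, which forces the relation to be trivial.

  We can therefore choose real continuous periodic functions $E_{\zeta}^{*}$,
  independent of $\rho$, that are biorthogonal to the finitely many distinct
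  $E_{\zeta(\gamma,j)}$, $\gamma \in \mathcal{G}$, $1 \le j \le d$. Put
  \[
    c_{0} = \sum_{j} \sum_{\gamma}
      \frac{F_{j,\gamma}}{\pi_{\gamma}(\rho)}\, E^{*}_{\zeta(\gamma,j)}.
  \]
  Then $\max|c_{0}| = O(\rho^{-\nu_{0}})$, and~\eqref{eqn:unique} gives
  $\langle c_{0}, G_{j}(\cdot, \bfeta)\rangle = F_{j}(\bfeta) + O(\rho)$. Fix
  $\rho$ such that this error is at most $\varepsilon/2$, and replace $c_{0}$
  by a mask using Lemma~\ref{lem:mask}.
\end{proof}

\subsection{Realization by a quadratic system}

We now generate all signals above inside a system of the form~\eqref{eqn:qb}.
Its states are $X \in \R^{d}$, three real variables $q, b, z$ and three complex
variables $a_{1}, a_{2}, Z$. The equations are
\begin{equation} \label{eqn:model}
  \begin{aligned}
    \dot{X}_{j} &= (\lambda_{j}\dot{\varphi} - \beta_{j})X_{j}
      + z \re\big(\Gamma(Z+b)\big) + (Bu)_{j}, \qquad j = 1, \ldots, d,\\
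    \dot{z} &= \kappa\Big( -z + z^{2} + \rho\sum_{j=1}^{d} X_{j}
      + \rho\iota\, z(t-\tau) \Big),\\
    \dot{a}_{1} &= \ii\omega(a_{1}+b), \qquad
    \dot{a}_{2} = \ii M\omega(a_{2}+b), \qquad
    \dot{Z} = \ii\dot{\chi}\,(Z+1),\\
    \dot{q} &= -q + X^{\mathsf{T}}X, \qquad\;\;
    \dot{b} = \kappa(b+q)(1-b).
  \end{aligned}
\end{equation}
Here $\varphi = \im a_{1}$ and $\chi = \re(w_{1}a_{1} + w_{2}a_{2})$. Their
derivatives stand for the linear expressions
\[
  \dot{\varphi} = \omega\re(a_{1}+b), \qquad
  \dot{\chi} = -\omega\im\big( w_{1}(a_{1}+b) + Mw_{2}(a_{2}+b) \big).
\]
Thus, \eqref{eqn:model} is a real system~\eqref{eqn:qb} of order $d+9$, and it
has no delay if $K = 0$. The variables $q$ and $b$ form a switch that starts
the oscillators. It is needed because~\eqref{eqn:qb} has zero initial
conditions and no constant term.

\begin{proposition} \label{prp:core}
  Let $F$ be off-diagonal, $\beta_{1}, \ldots, \beta_{d} \in \R$,
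  $B \in \R^{d \times m}$ and $\tau, R, \varepsilon > 0$. The remaining
  parameters in~\eqref{eqn:model} can be chosen such that the following holds
  for all $u \in \cU$ and $T > 0$. If the solution exists with $|X| \le R$ on
  $[0,T]$, then the other nine states are bounded there by
  $\max\{2, dR^{2}\}$, and the defects
  \[
    D_{j} = \dot{X}_{j} + \beta_{j}X_{j} - F_{j}(X^{[K]}) - (Bu)_{j}
  \]
  satisfy $\|D_{j}\|_{T} \le \varepsilon$.
\end{proposition}

\begin{proof}
  We first choose $\lambda$, as specified in Step~5. We then take $\rho$ and
  the mask from Lemma~\ref{lem:average} with accuracy $\varepsilon/4$, then
  $\omega \ge 1$ with $\omega\tau \in 1 + 2\pi\N$, and finally $\kappa$.
  Constants $L$ do not depend on $\omega, \kappa, u, T$. Constants $L_{\omega}$
  may depend on $\omega$, but not on $\kappa, u, T$. We write $o(1)$ for terms
  that tend to zero as $\kappa \to \infty$, uniformly in $u$, $T$ and
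  $t \le T$.

  \emph{Step 1: Bounds.}
  We have $0 \le q \le dR^{2}$. Hence $b$ is nondecreasing with values in
  $[0,1)$. From
  $\frac{\mathrm{d}}{\mathrm{d}t}(a_{1}+b) = \ii\omega(a_{1}+b) + \dot{b}$, we
  get $|a_{1}+b| \le 1$, and likewise $|a_{2}+b| \le 1$. In particular,
  $|\varphi| \le 1$ and $|\dot{\varphi}| \le \omega$. The equation for $Z$ has
  the solution $Z = e^{\ii\chi} - 1$. Moreover, $|z| \le 1/4$: at a first time
  with $z = \pm 1/4$, the terms with the factor $\rho$ would total at most
  $1/8$ in modulus, so $\dot{z}$ would point inward.

  The variables $\eta_{j} = e^{-\lambda_{j}\varphi}X_{j}$ are bounded by $2R$
  and satisfy
  \begin{equation} \label{eqn:eta}
    \dot{\eta}_{j} = -\beta_{j}\eta_{j} + \sigma_{j}
      + e^{-\lambda_{j}\varphi}(Bu)_{j}, \qquad
    \sigma_{j} := e^{-\lambda_{j}\varphi} z \re\big(\Gamma(Z+b)\big).
  \end{equation}
  Therefore, $|\dot{\eta}| \le L$ and $|\dot{X}| \le L_{\omega}$.

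  \emph{Step 2: The switch.}
  Let $t_{0}$ be the first time with $b = 1/2$, or $t_{0} = T$ if there is
  none in $[0,T]$. Let $b_{0}$ be the indicator function of $(t_{0}, T]$. We
  have $\dot{b} \ge \kappa(b+q)/2$ before $t_{0}$ and
  $\dot{b} \ge \kappa(1-b)/2$ afterwards. Integration gives
  \begin{equation} \label{eqn:switch}
    \int_{0}^{T} |b - b_{0}| \dd t \le \frac{2}{\kappa}, \qquad
    \int_{0}^{t_{0}} q \dd t \le \frac{1}{\kappa}.
  \end{equation}
  Suppose that $|X(t_{1})| = \delta$ for some $t_{1} \le t_{0}$. Then
  $|X| \ge \delta/2$ on the preceding interval of length
  $\delta/(2L_{\omega})$, and so
  \[
    \frac{1}{\kappa} \ge \int_{0}^{t_{1}} q \dd t
    = \int_{0}^{t_{1}} \big(1 - e^{-(t_{1}-t)}\big) X^{\mathsf{T}}X \dd t
    \ge \frac{\delta^{2}}{4} \int_{0}^{\delta/(2L_{\omega})}
      (1 - e^{-t}) \dd t.
  \]
  It follows that
  \begin{equation} \label{eqn:before}
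    X(t) = o(1) \quad\text{and}\quad \eta(t) = o(1)
    \qquad\text{for } t \le t_{0}.
  \end{equation}
  Put $\theta(t) = \omega(t - t_{0})$ for all real $t$. We have
  $a_{1}(t) = \ii\omega\int_{0}^{t} e^{\ii\omega(t-t')}b(t') \dd t'$, and
  similarly for $a_{2}$. Replacing $b$ by $b_{0}$ and
  using~\eqref{eqn:switch} yields
  \begin{equation} \label{eqn:after}
    a_{1} = e^{\ii\theta} - 1 + o(1), \qquad
    a_{2} = e^{\ii M\theta} - 1 + o(1) \qquad\text{for } t > t_{0}.
  \end{equation}

  \emph{Step 3: The nonlinear element.}
  Let $\bfeta(t) = (\eta_{k}(t - n\tau))_{k,n}$,
  $s(t) = s(\theta(t), \bfeta(t))$ and $z_{*}(t) = \Psi(s(t))$. Since
  $\theta(t-\tau) = \theta(t) - 1$ modulo $2\pi$, we have
  $s(t)^{+} = s(t-\tau)$. Hence~\eqref{eqn:Psi} gives
  \[
    z_{*}(t) = \rho s_{0}(t) + \rho\iota\, z_{*}(t-\tau) + z_{*}(t)^{2}.
  \]
  The function $z_{*}$ vanishes for $t \le 0$ and has Lipschitz constant
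  $L_{\omega}$. By~\eqref{eqn:before} and~\eqref{eqn:after},
  $s_{0} = \sum_{j} X_{j} + o(1)$ on all of $[0,T]$. So $\Delta = z - z_{*}$
  satisfies, almost everywhere,
  \[
    \kappa^{-1}\dot{\Delta} = -(1 - z - z_{*})\Delta
      + \rho\iota\,\Delta(t-\tau) + o(1).
  \]
  As $1 - z - z_{*} \ge 1/2$, variation of constants gives
  $\sup|\Delta| \le 2\rho\sup|\Delta| + o(1)$. Thus $\Delta = o(1)$, and
  \begin{equation} \label{eqn:sigma}
    \big| \sigma_{j}(t) - c(\theta(t))\,G_{j}(\theta(t), \bfeta(t)) \big|
      \le L\,|b(t) - b_{0}(t)| + o(1).
  \end{equation}
  For $t > t_{0}$, this follows from~\eqref{eqn:mask}, \eqref{eqn:after} and
  $Z + b = e^{\ii\chi} + b - 1$. For $t \le t_{0}$, both terms on the left are
  $o(1)$, by~\eqref{eqn:before} and $\Psi(0) = 0$.

  \emph{Step 4: Averaging.}
  The function
  \[
    \Theta(\vartheta, t) = c(\vartheta)\,G_{j}(\vartheta, \bfeta(t))
      - \langle c, G_{j}(\cdot, \bfeta(t)) \rangle
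  \]
  has mean zero in $\vartheta$, is bounded by $L$, and has Lipschitz constant
  $L$ in $t$. In the integral
  $\int_{0}^{t} e^{-(t-t')}\Theta(\theta(t'), t') \dd t'$, cut $[0,t]$ into
  intervals of length $2\pi/\omega$, starting from $t$. The remaining piece
  contributes at most $L/\omega$. On each full interval, freeze the exponential
  weight and the second argument of $\Theta$ at the right endpoint. The frozen
  integral is zero, and the error is at most $L/\omega^{2}$ times the frozen
  weight. These weights sum to at most $L\omega$. Hence
  $\|\Theta(\theta(\cdot), \cdot)\|_{T} \le L/\omega$. Together with
  Lemma~\ref{lem:average}, \eqref{eqn:norm1}, \eqref{eqn:switch}
  and~\eqref{eqn:sigma}, this gives
  \begin{equation} \label{eqn:averaged}
    \| \sigma_{j} - F_{j}(\eta^{[K]}) \|_{T}
      \le \varepsilon/4 + L/\omega + o(1).
  \end{equation}

  \emph{Step 5: Choice of the parameters.}
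  By~\eqref{eqn:eta}, $D_{j}$ is the sum of $\sigma_{j} - F_{j}(\eta^{[K]})$
  and
  \[
    \frac{\mathrm{d}}{\mathrm{d}t}(X_{j} - \eta_{j})
    + \beta_{j}(X_{j} - \eta_{j})
    + F_{j}(\eta^{[K]}) - F_{j}(X^{[K]})
    + (e^{-\lambda_{j}\varphi} - 1)(Bu)_{j}.
  \]
  Here $|e^{-\lambda_{j}\varphi} - 1| \le 4\lambda$ and
  $|X - \eta| \le 4\lambda R$, regardless of the later parameters.
  By~\eqref{eqn:norm1} and uniform continuity of $F$ on bounded sets, we can
  choose $\lambda$ at the outset such that this expression has norm at most
  $\varepsilon/4$. Taking first $\omega$ and then $\kappa$ large
  in~\eqref{eqn:averaged} completes the proof.
\end{proof}

\subsection{Lifting of general nonlinear systems}

One redundant coordinate removes the restriction to off-diagonal vector fields.

\begin{theorem} \label{thm:ten}
  Let $f\colon \R^{\ell(K+1)} \to \R^{\ell}$ be continuous with $f(0) = 0$, let
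  $B \in \R^{\ell \times m}$, and let $\tau, R, \varepsilon > 0$. There is a
  system~\eqref{eqn:qb} of order $\ell + 10$ with delay $\tau$, and without
  delay if $K = 0$, whose first $\ell$ states $\hx$ have the following
  property. If $u \in \cU$ and the solution exists with $|\hx| \le R$ on
  $[0,T]$, then
  \[
    \big\| \dot{\hx} - f(\hx^{[K]}) - Bu \big\|_{T} \le \varepsilon,
  \]
  and the other ten states are bounded on $[0,T]$ by a constant depending only
  on $\ell$ and $R$. In particular, the solution continues as long as
  $|\hx| \le R$. The system does not depend on $u$ or $T$.
\end{theorem}

\begin{proof}
  Let $d = \ell + 1$, $X = (\hx, X_{d})$ and
  $\Delta = X_{d} - \sum_{k \le \ell} X_{k}$. With $\mathbf{1}_{j}$ the $j$-th
  unit vector, define for $j \le \ell$
  \[
    F_{j}(X^{[K]}(t)) = f_{j}\big( \hx(t) + \Delta(t)\mathbf{1}_{j},\,
      \hx(t-\tau), \ldots, \hx(t-K\tau) \big), \qquad \beta_{j} = 0.
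  \]
  Put $F_{d} = \beta\sum_{k \le \ell} X_{k}(t)$ and $\beta_{d} = \beta \ge 1$,
  and append a zero row to $B$. The variable $X_{j}$ cancels in
  $X_{j} + \Delta$, so $F$ is off-diagonal. Apply Proposition~\ref{prp:core}
  with radius $\ell R + 1$ and accuracy $\varepsilon'$.

  As long as $|\hx| \le R$ and $|\Delta| \le 1$, the proposition applies and
  \[
    \dot{\Delta} = -\beta\Delta
      - \sum_{j \le \ell} \big( F_{j} + (Bu)_{j} \big)
      + D_{d} - \sum_{j \le \ell} D_{j}.
  \]
  The first sum is bounded by a constant $L$ that depends only on $f$, $B$ and
  $R$. By~\eqref{eqn:norm2}, $|\Delta| \le L/\beta + 2d\varepsilon'$. Choose
  $\delta \in (0,1)$ such that $|\Delta| \le \delta$ implies
  $|F_{j} - f_{j}(\hx^{[K]})| \le \varepsilon/2$ for all $j \le \ell$. Then
  choose $\beta$ and $\varepsilon' \le \varepsilon/2$ with
  $L/\beta + 2d\varepsilon' \le \delta$. Now $|\Delta|$ never reaches one on
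  $[0,T]$, and the defect $D_{j} + F_{j} - f_{j}(\hx^{[K]})$ has norm at most
  $\varepsilon$.
\end{proof}

The lifted equations depend on $f$ only through the nine scalars $\beta$,
$\lambda$, $\rho$, $\Gamma$, $w_{1}$, $w_{2}$, $M$, $\omega$ and $\kappa$. The
next result turns the defect bound into bounds for trajectories.

\begin{corollary} \label{cor:lift}
  Let $f, g, h$ in~\eqref{eqn:nonlin} be locally Lipschitz with $f(0) = 0$ and
  $h(0) = 0$, and let $\varepsilon > 0$.
  \begin{enumerate}
    \item[(a)] Let $T < \infty$, and let the solutions exist on $[0,T]$ and be
      bounded there uniformly in $u \in \cU$. Then a system~\eqref{eqn:qb} of
      order $\ell + m + p + 10$ satisfies $|y - \hy| \le \varepsilon$ on
      $[0,T]$ for all $u \in \cU$. The summand $m$ can be dropped if $g$ is
      constant, and $p$ if $y(t) = Cx(t)$.
    \item[(b)] Let $g$ be constant, and let the solutions be bounded uniformly
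      in $t \ge 0$ and $u \in \cU$. Assume that for every $\varepsilon' > 0$
      there is $\delta > 0$ such that an additive disturbance bounded by
      $\delta$ changes no solution by more than $\varepsilon'$ at any time.
      Then a system~\eqref{eqn:qb} of order $\ell + 10$ satisfies
      $|x(t) - \hx(t)| \le \varepsilon$ for all $t \ge 0$ and $u \in \cU$.
  \end{enumerate}
  These systems have the delay $\tau$, and no delay if $K = 0$.
\end{corollary}

\begin{proof}
  For Part~(a), a cutoff away from the trajectories makes $f, g, h$ bounded and
  globally Lipschitz. For $\delta > 0$, consider
  \begin{equation} \label{eqn:extended}
    \dot{\xi} = f(\xi^{[K]}) + g(\xi^{[K]})v, \qquad
    \delta\dot{v} = u - v, \qquad
    \delta\dot{y}_{\delta} = h(\xi^{[K]}) - y_{\delta}.
  \end{equation}
  We have $|v| \le 1$ and $\int_{0}^{t}(u-v) \dd s = \delta v(t)$. The function
  $g(x^{[K]}(\cdot))$ is Lipschitz uniformly in $u$, so integration by parts
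  gives $\int_{0}^{t} g(x^{[K]})(u-v) \dd s = O(\delta)$. Gronwall's inequality
  yields $\xi - x = O(\delta)$ on $[0,T]$. Since $h(\xi^{[K]}(\cdot))$ is
  uniformly Lipschitz and starts at zero, also $y_{\delta} - y = O(\delta)$.

  Fix a small $\delta$. The input enters~\eqref{eqn:extended} additively, so
  Theorem~\ref{thm:ten} applies. Use it with accuracy $\varepsilon'$ and a
  radius that exceeds the bound for the solutions of~\eqref{eqn:extended} on
  $[0,T]$ by one. By~\eqref{eqn:norm2} and Gronwall's inequality, the state
  error is at most $(1+T)e^{LT}\varepsilon'$ until this radius is reached,
  where $L$ is a Lipschitz constant on the corresponding box. For small
  $\varepsilon'$, it is never reached and the claim follows. The equation for
  $v$ is not needed if $g$ is constant, and that for $y_{\delta}$ is not needed
  if $y = Cx$.

  For Part~(b), apply Theorem~\ref{thm:ten} directly, again with a radius that
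  exceeds the bound for the solutions by one. Let $D$ be the defect and
  $\xi = \hx - \bar{D}$. Then
  \[
    \dot{\xi} = f(\xi^{[K]}) + gu
      + \big( f(\hx^{[K]}) - f(\xi^{[K]}) + \bar{D} \big).
  \]
  The last term is uniformly small when $\|D\|_{T}$ is small. By assumption,
  $\xi$ and hence $\hx$ stay as close to $x$ as we wish. So the radius is never
  reached.
\end{proof}

Part~(a) can be applied to any nonlinear reduced-order model of order $r$ that
meets its assumptions, however that model was obtained. Hence, for every
full-order system, the infimum of the error on $[0,T]$ over
models~\eqref{eqn:qb} of order $r + m + p + 10$ is at most the infimum over all
such nonlinear models of order $r$.

\subsection{Example: The Toda lattice}

The Toda lattice of~\cite{BGW} with $n$ particles is a damped mechanical system
with the potential
\[
  \sum_{j=1}^{n} \frac{e^{k_{j}\xi_{j}} - 1 - k_{j}\xi_{j}}{k_{j}} \ge 0,
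\]
where $\xi_{j}$ are the spring deformations and $k_{j} > 0$. For $u \in \cU$,
the rate of growth of the energy is at most a multiple of its square root. So
the solutions are uniformly bounded on finite intervals. The exact lifting
in~\cite{BGW} has $2n$ second-order unknowns, that is, $4n$ first-order states.
Corollary~\ref{cor:lift} gives approximate first-order liftings with $2n + 10$
states.

A Galerkin projection of the unlifted lattice onto $r$ displacement coordinates
obeys the same energy estimate, but in general it still contains all $n$
exponentials. By Corollary~\ref{cor:lift}, it is approximated to any accuracy
on $[0,T]$ by quadratic systems of order $2r + 10$, whatever the value of $n$.


\section{Optimal quadratic-bilinear time-delay models}
\label{sec:delay}

In this section, the delay line takes over the memory of the system, and the
order $\ell$ disappears from the bounds.

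\subsection{Models of fixed order}

Consider $k$ filters $\dot{v}_{j} = -\beta_{j}v_{j} + (Bu)_{j}$ with
$\beta_{j} > 0$. Their samples are
$v_{j}(t - n\tau) = \Lambda_{j,n}u(t-\cdot)$, where
\[
  \Lambda_{j,n}w = \int_{0}^{\infty} e^{-\beta_{j}s}
    \big( Bw(n\tau + s) \big)_{j} \dd s, \qquad n \ge 0.
\]
For a system $\Phi$ with fading memory, the information that these samples miss
is measured by
\[
  \mu = \sup\big\{ |\Phi(w) - \Phi(w')| :
    w, w' \in \cB,\ \Lambda_{j,n}w = \Lambda_{j,n}w'
    \text{ for all } j, n \big\}.
\]

\begin{proposition} \label{prp:filters}
  For every $\varepsilon > 0$, there is a system~\eqref{eqn:qb} of order
  $k + p + 9$ with delay $\tau$ and $\err \le \mu + \varepsilon$. Its states
  are bounded uniformly in $t \ge 0$ and $u \in \cU$.
\end{proposition}

\begin{proof}
  Let $\Lambda^{K}$ collect the $\Lambda_{j,n}$ with $n \le K$. These maps are
  weak-$*$ continuous. There are $K$ and $\delta > 0$ such that
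  $|\Lambda^{K}w - \Lambda^{K}w'| < \delta$ implies
  $|\Phi(w) - \Phi(w')| \le \mu + \varepsilon/2$. Otherwise, a limit pair in
  the compact space $\cB \times \cB$ would contradict the definition of $\mu$.

  Cover $\Lambda^{K}\cB$ by finitely many open balls of radius $\delta$ with
  centers $\Lambda^{K}w^{(\nu)}$, where $w^{(1)} = 0$ and no other ball
  contains zero. Combine the values $\Phi(w^{(\nu)})$ with a subordinate
  partition of unity, and extend the result to a continuous, compactly
  supported map $P$. Then $P(0) = 0$ and
  \[
    |y(t) - P(v^{[K]}(t))| \le \mu + \varepsilon/2
    \qquad\text{for all } t \text{ and } u.
  \]

  Let $R_{0}$ bound $v$ and $P$. Apply Proposition~\ref{prp:core}, with
  $X = (\hat{v}, \hy)$, radius $R_{0} + 1$ and accuracy $\varepsilon'$, to the
  equations
  \[
    \dot{\hat{v}}_{j} = -\beta_{j}\hat{v}_{j} + (Bu)_{j}, \qquad
    \dot{\hy} = -\beta\hy + \beta P(\hat{v}^{[K]}), \qquad \beta \ge 1.
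  \]
  The map $F = (0, \beta P)$ is off-diagonal. By~\eqref{eqn:norm2}, until the
  radius is reached, the resulting model satisfies
  \[
    |\hat{v} - v| \le \max_{j}\max\{2, \beta_{j}^{-1}\}\,\varepsilon', \qquad
    \Big| \hy(t) - \int_{0}^{t} \beta e^{-\beta(t-s)}
      P(\hat{v}^{[K]}(s)) \dd s \Big| \le 2\varepsilon'.
  \]
  For small $\varepsilon'$, the radius is therefore never reached. The
  functions $P(v^{[K]}(\cdot))$, $u \in \cU$, are bounded, uniformly
  equicontinuous and zero for $t \le 0$. Taking first $\beta$ large and then
  $\varepsilon'$ small gives $|\hy - P(v^{[K]})| \le \varepsilon/2$.
\end{proof}

For a bounded past input $w$, we write
$(Jw)(\sigma) = \int_{0}^{\infty} e^{-s}w(\sigma + s) \dd s$, $\sigma \ge 0$.
This is the past of the filtered input $v$ given by $\dot{v} = -v + u$.

\begin{theorem} \label{thm:fixed}
  Let a system with $m$ inputs and $p$ outputs have fading memory, and let
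  $\varepsilon > 0$. For every sufficiently small $\tau > 0$, there is a
  system~\eqref{eqn:qb} of order $m + p + 9$ with delay $\tau$, uniformly
  bounded states and $\err \le \varepsilon$.
\end{theorem}

\begin{proof}
  Use Proposition~\ref{prp:filters} with $k = m$, $\beta_{j} = 1$ and $B = I$.
  It suffices to show that $\mu \to 0$ as $\tau \to 0$. If not, there are
  $\tau_{\nu} \to 0$ and pairs $w_{\nu}, w_{\nu}'$ with equal samples for the
  delay $\tau_{\nu}$ that converge to $w, w'$ with $\Phi(w) \ne \Phi(w')$. The
  functions $J(w_{\nu} - w_{\nu}')$ have Lipschitz constant four and vanish at
  all multiples of $\tau_{\nu}$. Hence $J(w - w') = 0$. Differentiation gives
  $w = w'$, a contradiction.
\end{proof}

\subsection{Models with a prescribed delay}

Structure-preserving reduction keeps the delay of the original system, so we
now fix $\tau$. Let $\cL$ be the class of systems with fading memory and
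$m = p = 1$ such that
\[
  |\Phi(w) - \Phi(w')| \le \sup_{\sigma \ge 0} |J(w - w')(\sigma)|
  \qquad\text{for all } w, w' \in \cB.
\]
That is, the incremental gain from the filtered input to the output is at most
one. There is no further restriction on the order or the nonlinearity.

\begin{theorem} \label{thm:rate}
  There is an absolute constant $L$ such that, for all $r \ge 11$ and
  $0 < \tau \le 1$,
  \[
    \frac{\tau}{8(r+1)} \le \sup_{\Phi \in \cL}\, \inf\, \err
      \le \frac{L\tau}{r},
  \]
  where the infimum is taken over all systems~\eqref{eqn:qb} of order $r$ with
  delay $\tau$.
\end{theorem}

\begin{proof}
  For the upper bound, use Proposition~\ref{prp:filters} with $k = r - 10$,
  $\beta_{j} = 1 + (j-1)/\tau$ and all entries of $B$ equal to one. Let $w$ be
  the difference of two elements of $\cB$ with equal samples. Then $|w| \le 2$
  and
  \[
    \int_{0}^{\infty} e^{-s}\, Q(e^{-s/\tau})\, w(n\tau + s) \dd s = 0
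  \]
  for all $n \ge 0$ and all polynomials $Q$ of degree less than $k$. In
  particular, $(Jw)(n\tau) = 0$. For $0 \le \sigma \le \tau$, it follows that
  \[
    e^{-\sigma}|(Jw)(n\tau + \sigma)|
    = \Big| \int_{0}^{\sigma} e^{-s}w(n\tau + s) \dd s \Big|
    \le 2\int_{0}^{\infty} \big| 1_{[0,\sigma]}(s) - Q(e^{-s/\tau}) \big|
      \dd s.
  \]
  Take $Q(\xi) = \xi Q_{1}(\xi)$ and substitute $\xi = e^{-s/\tau}$. The
  right-hand side becomes $2\tau\|\phi - Q_{1}\|_{L^{1}(0,1)}$, where
  $\phi(\xi) = 1/\xi$ for $\xi \ge e^{-\sigma/\tau}$ and $\phi(\xi) = 0$
  otherwise. The function $\phi$ is bounded by $e$ and has variation at most
  $2e$. By Jackson's theorem in $L^{1}$~\cite[Ch.~7]{DL}, a function of
  variation $V$ on $[0,1]$ is within an absolute multiple of $V/\nu$ of a
  polynomial of degree at most $\nu$. We use $\nu = k - 2$ if $k \ge 3$, and
  $Q_{1} = 0$ otherwise. This gives $\sup|Jw| = O(\tau/k)$, and so
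  $\mu = O(\tau/k)$ uniformly on $\cL$. Finally, $k \ge r/11$.

  For the lower bound, take $\Phi(w) = (Jw)(\tau/2)$. This system belongs to
  $\cL$ and has the output $y(t) = v(t - \tau/2)$, where $\dot{v} = -v + u$.
  Consider a model of order $r$ with finite error. On $[0,\tau]$, its delayed
  term vanishes. Divide $[0,\tau/2]$ into $r+1$ intervals of length
  $\delta = \tau/(2(r+1))$. The inputs that are constant on each interval, have
  maximum modulus one and vanish afterwards form a sphere of dimension $r$. The
  state of the model at time $\tau/2$ is a continuous map from this sphere to
  $\R^{r}$. By the Borsuk--Ulam theorem, some pair $\pm u$ gives the same state,
  and hence the same output on $[\tau/2, \tau]$. The true outputs are
  $\pm v(t - \tau/2)$, so $\err \ge \max_{[0,\tau/2]}|v|$. On an interval
  $[t, t+\delta]$ where $|u| = 1$, we have
  \[
    |v(t+\delta) - e^{-\delta}v(t)| = 1 - e^{-\delta} \ge \delta/2.
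  \]
  Thus $\err \ge \delta/4$.
\end{proof}

The lower bound does not use that the model is quadratic. It holds for all
models~\eqref{eqn:nonlin} of order $r$ with locally Lipschitz data. On $\cL$,
general nonlinearities and the further delays $2\tau, 3\tau, \ldots$ therefore
improve on~\eqref{eqn:qb} by at most a constant factor in the worst case.

\subsection{Necessary features of models of fixed order}

The lower bound in Theorem~\ref{thm:rate} includes the case
$A_{\mathrm{d}} = 0$. Hence Theorem~\ref{thm:fixed} has no analog without a
short delay. It also has none without the quadratic term, or for models that
settle at nondegenerate equilibria.

\begin{proposition} \label{prp:necessary}
  For $r \ge 1$, consider the system with fading memory
  \[
    \dot{x}_{1} = -x_{1} + u, \qquad
    \dot{x}_{j+1} = -x_{j+1} + x_{j}^{2} \quad (1 \le j \le r+1), \qquad
    y = x_{r+2}.
  \]
  There is $\varepsilon_{r} > 0$ such that $\err \ge \varepsilon_{r}$ for every
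  model~\eqref{eqn:qb} of order $r$, with any delay, that has one of the
  following properties:
  \begin{enumerate}
    \item[(a)] $H = 0$.
    \item[(b)] For every step input of height $\alpha \in (0,1]$, the state
      converges to an equilibrium $\bar{x}$ at which
      $A + A_{\mathrm{d}} + \alpha N_{1}
      + H(\bar{x} \otimes I + I \otimes \bar{x})$ is invertible.
  \end{enumerate}
\end{proposition}

\begin{proof}
  For a step of height $\alpha$, the true output tends to $\alpha^{\nu}$ with
  $\nu = 2^{r+1}$. Fix a set $\mathcal{S} \subset (0,1]$ of $2^{r}\nu + 1$
  points. If $P(\alpha, y)$ is a nonzero complex polynomial of degree at most
  $2^{r}$, then $P(\alpha, \alpha^{\nu})$ is a nonzero polynomial of degree at
  most $2^{r}\nu$. It does not vanish on all of $\mathcal{S}$. The normalized
  polynomials $P$ form a compact set. So there is $\varepsilon_{r} > 0$ such
  that no such $P$ vanishes at all points $(\alpha, y_{\alpha})$,
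  $\alpha \in \mathcal{S}$, whenever
  $|y_{\alpha} - \alpha^{\nu}| \le 2\varepsilon_{r}$. We assume
  $\err < \varepsilon_{r}$ and construct such a $P$.

  In case~(a), let $Y_{\alpha}$ be the Laplace transform of the step response
  of the model, and let
  $\cK = sE - A - A_{\mathrm{d}}e^{-s\tau} - \alpha N_{1}$. For large $\re s$,
  \[
    sY_{\alpha}(s) \det\cK = \alpha\, C \adj(\cK) B.
  \]
  The response is bounded, so this identity extends to $\re s > 0$. Choose a
  small $s > 0$ such that $sE - A - A_{\mathrm{d}}e^{-s\tau}$ is invertible and
  $y_{\alpha} = sY_{\alpha}(s)$ is within $2\varepsilon_{r}$ of $\alpha^{\nu}$
  for all $\alpha \in \mathcal{S}$. Then
  $P = y\det\cK - \alpha C\adj(\cK)B$ is nonzero, has degree at most
  $r + 1 \le 2^{r}$, and vanishes at all $(\alpha, y_{\alpha})$.

  In case~(b), the equilibria solve $r$ equations of degree at most two in
  $(\bar{x}, \alpha) \in \C^{r+1}$. By the implicit function theorem, the
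  nondegenerate ones lie on one-dimensional components on which $\alpha$ is not
  constant. By B\'ezout's inequality~\cite{Hei}, the degrees of all components
  sum to at most $2^{r}$. The images of these curves under
  $(\bar{x}, \alpha) \mapsto (\alpha, C\bar{x})$ thus lie in a plane curve of
  degree at most $2^{r}$. Its equation is the required $P$, with
  $y_{\alpha} = C\bar{x}$.
\end{proof}


\section{Conclusions}
\label{sec:conclusions}

We have shown that, on bounded sets and with bounded additive inputs, any
continuous vector field vanishing at the origin can be brought approximately
into quadratic form with ten auxiliary variables. On finite time intervals, the
restriction to quadratic-bilinear reduced-order models therefore costs at most
$m + p + 10$ states. For systems with fading memory, one short delay makes the
required order independent of the system and of the accuracy. For a prescribed
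delay $\tau \le 1$ and $r \ge 11$, the optimal worst-case error on $\cL$ is of
order $\tau/r$.

These results bear on the search for optimal structured models. If the delay is
a free parameter and $r \ge m + p + 9$, the infimum of the time-domain error
over the class~\eqref{eqn:qb} is zero for every system with fading memory. No
positive lower bound like the Hankel singular value bound of linear theory can
then hold, and an optimal model exists only if the system is realized exactly.
A theory of optimal reduction in this class has to constrain more than the
order, for example the size of the coefficients or the stability of equilibria.

Several questions remain open. We do not know the smallest number that can
replace ten, nor how the attainable error depends on a bound for the
coefficients. It is also open whether the lifting can be given an
asymptotically stable origin, or a second-order form with positive definite
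mass, damping and stiffness matrices.


\end{document}
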